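# Binary Codes over the Reals: A Zero–Infinity Law for the Decoding Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded computing, a binary generator matrix is applied to real-valued tasks. We ask what is gained by reading the matrix over $\mathbb R$ instead of $\mathbb F_2$. The *overhead* of a $k\times n$ matrix is the number of randomly ordered columns, beyond $k$, needed to reach rank $k$. Let $\min(k,n-k)\to\infty$, and suppose that, with high probability, $k$ random columns contain no dependent set of size at most $\eta k$, for a fixed $\eta>0$. We prove that the overhead of a real matrix is then either zero or unbounded: each fixed positive value has vanishing probability. The matrix may be deterministic and its entries are unrestricted. Hence a binary code that satisfies the same condition and has bounded overhead has, with high probability, no overhead over the reals, whichever generator matrix is used. Over $\mathbb F_2$, every code has positive overhead with probability at least $1/3-o(1)$. Applications include random Toeplitz codes, high-rate BCH codes, and Komlós's singularity theorem for independent columns of bias $o(1/k)$. The results concern exact arithmetic and give no rate of convergence.

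## I. Introduction

Coded computing protects a linear job against slow workers [2]. The job is split into $k$ tasks, and each of $n$ workers receives the combination prescribed by one column of a generator matrix. The job ends when the columns of the finished workers span the whole space. With a maximum distance separable (MDS) code, this happens as soon as $k$ workers finish.

Soleymani, Jamali and Mahdavifar [1] proposed generator matrices with entries $\pm1$, taken from binary coding theory, so that encoding needs only additions and subtractions. Such a matrix defines two codes, one over $\mathbb F_2$ and one over $\mathbb R$. The computation uses the second, but the failure bound in [1, Lemma 4] is the familiar expression for the first.

How much better is the real code? Even the best code over $\mathbb F_2$ needs extra workers with probability bounded away from zero. We show that, in the absence of short dependencies, a bounded loss of this kind disappears over the reals.

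### A. Related Work

For random sign matrices of fixed rate, [1, Corollary 9] bounds the normalized gap in execution time to MDS codes by $O(\log n/n)$. For that ensemble, much smaller bounds follow from the theory of singular random matrices, due to Komlós [3], Kahn, Komlós and Szemerédi [4], and Tikhomirov [5]. We do not improve their estimates. Their proofs use independent entries, whereas for a fixed code the only randomness is the order of the workers.

The closest published statement that we know is a lemma of Ferber, Kwan and Sauermann [6, Lemma 2.1]. For a matrix with independent, identically distributed (i.i.d.) rows, it reduces nonsingularity to the absence of short dependencies and an anti-concentration estimate for a row. The latter has to be proved for each model. We show that it can be replaced by the requirement that $k+O(1)$ rows span, which often follows from a union bound modulo two.

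Particular distributions with dependent entries have been treated in [6] and by Jiang [7]. For random columns of deterministic matrices, Kunisky [8] determines the limiting spectrum of incoherent frames, and Huang, Rudelson and Tikhomirov [9] give obstructions to good invertibility for sparse matrices. Over finite fields, the related coverage depth of random codes is computed in [10].

Our proof uses the pinning lemma of Montanari [11] and Raghavendra and Tan [12], and a dimension-counting analogue of it in the spirit of [13]. Pinning the entries themselves is useless here, since one real entry may identify its column. The main new step attaches finite labels to the entries and pins those. The resulting conditional independence is modeled on the representation of exchangeable arrays [14].

### B. Our Contributions

Let $\min(k,n-k)\to\infty$.

- For real matrices whose random $k$-sets of columns have no short dependencies, the overhead is zero or unbounded (Theorem 2). This characterizes when $k$ random columns form a basis with high probability (Corollary 3).
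- A binary code with bounded overhead and no short dependencies, used over the reals, finishes at the MDS time with high probability (Theorem 4). No code does so over $\mathbb F_2$ (Proposition 5).
- We verify the hypotheses for codes with near-binomial weight distribution and linear dual distance, random Toeplitz codes, columns of bias $o(1/k)$, and high-rate BCH codes (Corollaries 12–15).

Section II fixes the model and Section III presents the general results. Section IV proves the main theorem, Section V treats specific codes, and Section VI concludes.

## II. System Model

Let $G$ be a $k\times n$ matrix over a field $\mathbb F$, with columns $g_1,\dots,g_n$. It may be deterministic or random. A set of indices is *dependent*, or *spans*, if its columns are dependent, or span $\mathbb F^k$.

The workers finish in a uniformly random order $\pi$, independent of $G$. This is the case whenever their run times are i.i.d. and continuous. Put $S_j=\{\pi(1),\dots,\pi(j)\}$. The *overhead* is
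$$\omega=\min\{w\ge0: S_{k+w}\text{ spans}\},$$
with $\omega=\infty$ if $G$ has rank less than $k$. Every spanning set is regarded as decodable, so $\omega=0$ means that the job ends at the MDS time.

Under the shifted-exponential run times of [1], with straggling parameter $\mu$, a matrix of rank $k$ satisfies
$$T_{\rm avg}-T^{\rm MDS}_{\rm avg}=\frac1{\mu k}\sum_{w=0}^{n-k-1}\frac{\Pr(\omega>w)}{n-k-w}.\tag{1}$$
This is [1, Theorem 2] with $i=n-k-w$.

All limits are along sequences with $\min(k,n-k)\to\infty$. The overhead is *bounded* if $\lim_{w\to\infty}\limsup\Pr(\omega>w)=0$. For a constant $\eta\in(0,1)$, a *short dependency* is a dependent set of at most $\eta k$ indices. Our standing condition is
$$\Pr(S_k\text{ contains a short dependency})\to0.\tag{$D_\eta$}$$
It holds, in particular, when the dual distance exceeds $\eta k$.

## III. Fundamental Limits

We first note that $(D_\eta)$ is insensitive to a bounded change in the number of columns.

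**Lemma 1.** *Over any field, the following hold.*

*(a) Under $(D_\eta)$, for every fixed $j\ge0$, the probability that $S_{k+j}$ contains a short dependency tends to zero.*

*(b) Suppose that, for a constant $K$ and every fixed $t\ge 0$, the set $S_{k-t}$ is dependent with probability at most $K2^{-t}+o(1)$. Then $(D_\eta)$ holds for every $\eta<1/2$.*

*Proof.* Let $q_j$ be the probability that $S_{k+j}$ contains a short dependency. For fixed $j\le j'$, the set $S_{k+j}$ is obtained from $S_{k+j'}$ by deleting $j'-j$ random elements. Hence
$$q_j\ge\big((1-\eta)^{j'-j}-o(1)\big)q_{j'}.$$
This gives (a). In (b) it gives $\limsup q_0\le K(2-2\eta)^{-t}$ for every $t$. ∎

Our main result is proved in Section IV.

**Theorem 2 (Zero–Infinity Law).** *Let $\mathbb F$ have characteristic zero, and assume $(D_\eta)$ for some $\eta>0$. Then, for every fixed $W$,*
$$\Pr(1\le\omega\le W)\to0 .$$

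**Corollary 3 (Criterion for Zero Overhead).** *In characteristic zero, $\Pr(\omega=0)\to1$ if and only if the overhead is bounded and $(D_\eta)$ holds for some $\eta>0$.*

*Proof.* If $\omega=0$, then $S_k$ is independent, which gives necessity. For sufficiency, Theorem 2 gives $\limsup\Pr(\omega>0)\le\limsup\Pr(\omega>W)$ for every $W$. ∎

**Remark 1.** Neither condition implies the other. At a fixed rate $R$, a real MDS code with one column duplicated has $\omega\le1$ and $\Pr(\omega=1)\to R^2$. The direct sum of two equal MDS codes has linear dual distance and overhead of order $\sqrt n$.

Now let $\bar G$ be a binary matrix. A *real form* of $\bar G$ is any integer matrix congruent to it modulo two. If the first row of $\bar G$ is all ones, we also admit the sign matrix $2\bar G-1$ used in [1]. It differs from the $0/1$ matrix by invertible real row operations. Write $\omega_2$ for the overhead of $\bar G$ over $\mathbb F_2$, and $\omega_{\mathbb R}$ for that of a real form.

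**Theorem 4 (Binary Codes over the Reals).** *Suppose that $\bar G$ has bounded overhead and satisfies $(D_\eta)$ over $\mathbb F_2$. Then every sequence of real forms satisfies*
$$\Pr(\omega_{\mathbb R}=0)\to1 .$$
*Suppose also that $\bar G$ has rank $k$, and that $\Pr(\omega_2>w)\le a_w$ for all $w$, where $(a_w)$ is a fixed summable sequence. Then the real forms satisfy*
$$\mu k(n-k)\big(T_{\rm avg}-T^{\rm MDS}_{\rm avg}\big)\to0.\tag{2}$$

*Proof.* An odd minor is nonzero, so columns independent over $\mathbb F_2$ are independent in a real form. Therefore $\omega_{\mathbb R}\le\omega_2$, and the real form inherits $(D_\eta)$. Corollary 3 gives the first claim.

By (1), the left side of (2) equals
$$\sum_{w=0}^{n-k-1}\frac{n-k}{n-k-w}\Pr(\omega_{\mathbb R}>w).$$
The terms with $w\le(n-k)/2$ are at most $2a_w$ and each tends to zero, so their sum tends to zero. The remaining terms have weights at most $1+w$. Their sum therefore tends to zero provided that
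$$\sum_w(1+w)a_w<\infty.\tag{3}$$
Thus the proof needs (3), which is stronger than summability alone, and **(2) is asserted only under (3)**. Both uses of (2) below have $a_w=O(2^{-w})$. ∎

At a fixed rate, (2) makes the normalized gap $n(T_{\rm avg}-T_{\rm avg}^{\rm MDS})$ of [1] equal to $o(1/n)$. Decoding over $\mathbb F_2$ cannot achieve this.

**Proposition 5.** *Every binary matrix of rank $k$ has $\Pr(\omega_2>0)\ge1/3-o(1)$. When decodability is taken over $\mathbb F_2$, the left side of (2) is therefore at least $1/3-o(1)$.*

*Proof.* If $\omega_2=0$, then $S_{k-2}$ is independent, and the next two columns lie in distinct nonzero classes of the quotient $\mathbb F_2^2$. There are three such classes. With $N=n-k+2$ columns remaining, the conditional probability is at most $\frac23\cdot\frac N{N-1}$. The second claim follows from the term $w=0$ of (1). ∎

**Remark 2.** If $k\ge2$ and $n\ge2k-1$, no sign matrix is exactly MDS, because the sum or the difference of two rows has at least $k$ zeros. At these rates, zero overhead can hold with high probability but not always.

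## IV. Proof of the Zero–Infinity Law

The characteristic enters only through the Kolmogorov–Rogozin inequality.

**Lemma 6 ([15]).** *There is an absolute constant $C_0$ with the following property. Let $Z_1,\dots,Z_t$ be independent, finitely supported random elements of a vector space in characteristic zero. If at least $\kappa$ of them take no value with probability greater than $1-\gamma$, then $\Pr(\sum_jZ_j=0)\le C_0/\sqrt{\gamma\kappa}$.*

The inequality in [15] is for real variables. The form above follows by applying a $\mathbb Q$-linear functional that is injective on the union of the supports.

Suppose that Theorem 2 fails. Its statement depends only on which sets of columns are independent, so we may assume that each $G$ takes finitely many values. Pass to a subsequence on which $\Pr(1\le\omega\le W)\ge c>0$ and $\Pr(\omega=w)$ converges for every finite $w$. Put $\varepsilon=\eta c/10$. The limits sum to at most one, so there is an integer $s\ge W$ such that
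$$\Pr(s<\omega\le s')\le\varepsilon+o(1)\quad\text{for every fixed }s'.\tag{4}$$
All parameters chosen below are constants along the subsequence.

### A. Exchange Tests

Let $S$ be a uniform $(k+s)$-subset of $[n]$, independent of $G$, and let $\mathcal A$ be the event that $S$ spans. Write $\Pr'(\cdot)=\Pr(\,\cdot\cap\mathcal A)$ and $\mathbb E'[\cdot]=\mathbb E[\,\cdot\,1_{\mathcal A}]$. On $\mathcal A$, choose a basis $B\subseteq S$ as a function of $(G,S)$, and define coordinates by
$$g_x=\sum_{i\in B}x(i)\,g_i .$$

An *inner index* is a uniform element of $B$, and an *outer index* is a uniform element of $[n]\setminus S$. They are drawn independently given $(G,S)$. A fixed number of them can be coupled, with failure probability $o(1)$, with distinct uniform elements of $S$ and of its complement. We call the latter *sampling without replacement*. It is defined off $\mathcal A$ as well.

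A *test* $T$ of size $t\ge s+2$ consists of $t$ inner indices $i_1,\dots,i_t$ and a list $J$ of $t-s-1$ outer indices. If these are distinct, the set
$$S(T)=(S\setminus\{i_1,\dots,i_t\})\cup J$$
has $k-1$ elements. Let $\varphi_T$ be a nonzero linear functional vanishing on its columns, chosen as a function of $G$ and $S(T)$. If the indices are not distinct, put $\varphi_T=0$. With $u_T(i)=\varphi_T(g_i)$, we have
$$\varphi_T(g_x)=\sum_{j=1}^t u_T(i_j)\,x(i_j).\tag{5}$$
We say that $x$ *passes* $T$ if (5) is zero. From now on, $x$ is an outer index independent of all tests, given $(G,S)$.

The next lemma adapts the usual first step of singularity proofs, as in [6, Lemma 2.1].

**Lemma 7.** *For tests of any fixed size, $\eta c\le\Pr'(x\text{ passes }T)+\varepsilon+o(1)$.*

*Proof.* If $\omega\ge1$, then $S_k$ contains a minimal dependent set. By $(D_\eta)$, this set has more than $\eta k$ elements outside an event of probability $o(1)$. The event $\{1\le\omega\le W\}$ does not depend on the order within $S_k$. Hence
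$$\eta c-o(1)\le\Pr\big(g_{\pi(k)}\in\operatorname{span}\{g_i:i\in S_{k-1}\},\ \omega\le W\big).$$

Sample $T$, $x$ and $W$ further outer indices without replacement. By symmetry, $S(T)$ followed by $x$ and these indices has the law of $S_{k-1}$ followed by $\pi(k),\dots,\pi(k+W)$. On $\mathcal A$, the displayed event implies that $x$ passes $T$. Off $\mathcal A$, it implies that $S$ does not span, but spans after the $t-s+W$ sampled outer indices are added. By (4), this has probability at most $\varepsilon+o(1)$. ∎

We will show that $x$ rarely passes a test of suitable size. First, the coefficients in (5) cannot avoid a large set chosen in advance. Put $h=s+1$ and
$$t(\kappa)=\left\lceil\max\left\{\frac{64h^2}{\eta\varepsilon},\ \frac{16h(\kappa+h)}{\eta}\right\}\right\rceil .$$

**Lemma 8.** *Let $T$ have size $t=t(\kappa)$. Let $D\subseteq B$ be a random set, independent of $T$ given $(G,S)$. Then*
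$$\Pr{}'\big(|D|\ge\eta k/4,\ \ \#\{j:i_j\in D,\ u_T(i_j)\ne0\}<\kappa\big)\le3\varepsilon+o(1).$$

*Proof.* Condition on $(G,S,D)$, with $\beta=|D|/k\ge\eta/4$. Let $X$ count the positions $j$ with $i_j\in D$. By Chebyshev's inequality, $X\ge(1-\frac1{4h})\beta t$ except with probability at most $16h^2/(\beta t)\le\varepsilon$.

Call an ordered $h$-tuple of distinct positions *blocked* if its inner indices lie in $D$ and
$$(S\setminus\{i_j:j\text{ is not in the tuple}\})\cup J$$
does not span. These two requirements involve independent indices. The expected number of blocked tuples is therefore at most $(\beta t)^h\rho$, where $\rho=\rho(G,S)$ is the conditional probability that $S^*=(S\setminus\{i_{h+1},\dots,i_t\})\cup J$ does not span.

Suppose that the event in the lemma occurs, the bound on $X$ holds, and the indices are distinct. At least $X-\kappa$ positions have $i_j\in D$ and $u_T(i_j)=0$. Every tuple of such positions is blocked, as witnessed by $\varphi_T$. The number of blocked tuples is thus at least
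$$(X-\kappa-h)^h\ge(\beta t)^h\Big(1-\frac1{2h}\Big)^h\ge\frac{(\beta t)^h}{2}.$$
By Markov's inequality, this has conditional probability at most $2\rho$.

Finally, under sampling without replacement, $S^*$ is a uniform $(k+s)$-set, and $S\cup J$ is obtained from it by adding $t-h$ uniform further indices. On $\mathcal A$ the larger set spans. Hence $\mathbb E'\rho\le\varepsilon+o(1)$ by (4). ∎

### B. Finite Labels for the Entries

Let $L=\lceil8/(\eta\varepsilon)\rceil$ and $d_0=0$. For $\ell=1,\dots,L$, define successively
$$\gamma_\ell=\frac{\eta}{16(d_{\ell-1}+1)},\qquad \kappa_\ell=\Big\lceil\frac{C_0^2}{\gamma_\ell\varepsilon^2}\Big\rceil,\qquad t_\ell=t(\kappa_\ell),$$
$$M_\ell=\lceil t_\ell/\varepsilon\rceil,\qquad d_\ell=d_{\ell-1}+M_\ell(t_\ell-1).$$

A *template of scale $\ell$* is a test of size $t_\ell$ with its first inner index left blank. Draw $M_\ell$ independent templates of each scale $\ell$, and number them in order of increasing scale. Let $T^a[i]$ be template $a$ with the blank filled by $i\in B$.

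The *label* $\xi_i(x)$ is the least $a$ such that $x$ passes $T^a[i]$ and $u_{T^a[i]}(i)\neq0$. It is $\infty$ if there is no such $a$.

By the pigeonhole principle, there is a scale $\ell$ such that, for an independent inner index $i$,
$$\Pr{}'\big(\xi_i(x)\text{ has scale }\ell\big)\le1/L.\tag{6}$$
Pass to a subsequence on which $\ell$ is constant. Discard the templates of higher scale, so that their labels become $\infty$ and the other labels are unchanged. Let $M$ be the number of remaining templates, and abbreviate
$$t=t_\ell,\qquad\gamma=\gamma_\ell,\qquad\kappa=\kappa_\ell,\qquad d=d_{\ell-1}.$$
All further tests have size $t$ and are drawn independently of the templates.

Let $y(x)\in\mathbb F^{d_\ell}$ list the coordinates of $x$ at the inner indices of the templates, in order. Solving (5) for $x(i)$ gives
$$x(i)=\Lambda_{i,a}(y(x))\qquad\text{whenever }\xi_i(x)=a<\infty.\tag{7}$$
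The linear form $\Lambda_{i,a}$ does not depend on $x$. If $a$ has scale less than $\ell$, it involves only the first $d$ coordinates of $y$.

Call $(T,x)$ *covered* if $x$ passes $T$ and $\xi_{i_j}(x)<\infty$ for every $j$ with $u_T(i_j)\ne0$.

**Lemma 9.** $\Pr'(x\text{ passes }T,\ (T,x)\text{ is not covered})\le\varepsilon$.

*Proof.* Fix a position $j$ and condition on $(G,S,x,i_j)$. The other indices of $T$ are distributed as one more template of scale $\ell$. Let $p$ be the conditional probability that $x$ passes $T$ and $u_T(i_j)\ne0$. This happens while $\xi_{i_j}(x)=\infty$ with probability at most $p(1-p)^{M_\ell}\le1/M_\ell$. Sum over the $t$ positions. ∎

For a covered pair, define the linear form
$$F_{T,x}=\sum_{j:\,u_T(i_j)\ne0}u_T(i_j)\,\Lambda_{i_j,\xi_{i_j}(x)}.$$
By (5) and (7), $F_{T,x}(y(x))=0$.

The *record* of $x$ on $T$ consists of the labels $\xi_{i_1}(x),\dots,\xi_{i_t}(x)$ and the bit stating whether $x$ passes $T$. Both coverage and the form $F_{T,x}$ depend on $x$ only through this record.

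### C. Pinning the Labels

Fix an integer $N\ge\max\{d_\ell/\varepsilon,\ t\ln(M+1)/\varepsilon^2\}$. Draw independent tests $T_1,\dots,T_N$ and an independent uniform $b\in\{0,\dots,N-1\}$. Let $\mathcal E$ consist of $G$, $S$, the templates, $b$, and $T_1,\dots,T_b$.

Partition $[n]\setminus S$ into *cells* according to the records on $T_1,\dots,T_b$. There are at most $K_0=(2(M+1)^t)^N$ cells. Let $Q$ be the cell of $x$, and put
$$Y_Q=\operatorname{span}\{y(x'):x'\in Q\}.$$
Take $T=T_{b+1}$. Given $(G,S)$, this test is independent of $(\mathcal E,x)$. Given $(\mathcal E,T,Q)$, the index $x$ is uniform in $Q$.

**Lemma 10.** *(a) $\Pr'\big((T,x)\text{ is covered and }F_{T,x}|_{Y_Q}\ne0\big)\le\varepsilon$.*

*(b) Let $\Delta$ be the total variation distance between the conditional law of $(\xi_{i_j}(x))_{j\le t}$, given $(\mathcal E,T,Q)$, and the product of its marginals. Then $\mathbb E'\Delta\le\varepsilon$.*

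*Proof.* (a) Suppose that $r\le b$ and $(T_r,x)$ is covered. Every $x'\in Q$ has the same record as $x$ on $T_r$, so $F_{T_r,x}(y(x'))=F_{T_r,x'}(y(x'))=0$. Thus $F_{T_r,x}$ vanishes on $Y_Q$. The event in (a) therefore places $F_{T_{b+1},x}$ outside the span of the earlier forms. For each outcome of $x,T_1,\dots,T_N$, this happens for at most $d_\ell$ values of $b$. Its probability is at most $d_\ell/N\le\varepsilon$.

(b) This is the entropy argument of [11], [12]. Fix $G$, $S$ and the templates. Let $\mathcal F_r$ consist of $T_1,\dots,T_r$ and the records of $x$ on them. For an independent inner index $i$, put
$$H_r=H(\xi_i(x)\mid i,\mathcal F_r)\in[0,\ln(M+1)].$$
Given $b=r$, the expected relative entropy of the joint law with respect to the product of its marginals is
$$\sum_{j=1}^t\Big[H_r-H\big(\xi_{i_j}(x)\mid\mathcal F_r,\ i_1,\dots,i_j,\ \xi_{i_1}(x),\dots,\xi_{i_{j-1}}(x)\big)\Big].$$
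Each subtracted term is at least $H_{r+1}$, because a whole additional test and its record reveal at least as much as $j-1$ independent inner indices and their labels. Averaging over $r$ bounds the expected relative entropy by $t\ln(M+1)/N\le\varepsilon^2$. Apply the inequalities of Pinsker and Jensen. ∎

### D. Many Coordinates Remain Random

We next show that pinning leaves enough randomness for Lemma 6. For $x'\in Q$ with $\xi_i(x')<\infty$, let $\lambda_i(x')$ be the restriction of $\Lambda_{i,\xi_i(x')}$ to $Y_Q$.

Call $i\in B$ *frozen* on $Q$ if more than a $1-\gamma$ fraction of the $x'\in Q$ have a finite label and share the same form $\lambda_i(x')$. Let $D_Q$ be the set of indices in $B$ that are not frozen.

**Lemma 11.** $\Pr'(|D_Q|<\eta k/4)\le\varepsilon+o(1)$.

*Proof.* Call $i$ *late* on $Q$ if $\xi_i(x')$ has scale $\ell$ for at least half of the $x'\in Q$. By (6), the fraction of late indices has $\mathbb E'$-expectation at most $2/L$. Thus more than $\eta k/4$ indices are late with $\Pr'$-probability at most $8/(\eta L)\le\varepsilon$.

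Call a cell *bad* if $|D_Q|<\eta k/4$ and at most $\eta k/4$ indices are late. It remains to show that $x$ lies in a bad cell with $\Pr'$-probability $o(1)$.

In a bad cell, all but at most $\eta k/2$ indices are frozen and not late. Let $i$ be one of them. Since $1-\gamma>1/2$, its dominant form is attained by some label of scale less than $\ell$. By (7), there is consequently a form $\Lambda_i^*$, involving only the first $d$ coordinates, such that
$$x'(i)=\Lambda_i^*(y(x'))\tag{8}$$
for more than a $1-\gamma$ fraction of the $x'\in Q$.

Draw $x_0,\dots,x_d$ independently and uniformly from this cell. Among the indices $i$ just considered, the expected number for which some $x_r$ violates (8) is at most $(d+1)\gamma k=\eta k/16$. With probability at least $1/2$, there are at most $\eta k/8$ of them.

Choose $c_0,\dots,c_d$, not all zero, so that $\sum_rc_ry(x_r)$ vanishes in its first $d$ coordinates. On the preceding event, (8) shows that $\sum_rc_rg_{x_r}$ has at most $5\eta k/8$ nonzero coordinates in the basis $B$. If the $x_r$ are distinct and $k$ is large, then $S\cup\{x_0,\dots,x_d\}$ contains a short dependency.

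Let $z=z(\mathcal E)$ be the fraction of $[n]\setminus S$ lying in bad cells. By convexity, $d+1$ independent outer indices lie in a common bad cell with conditional probability at least $z^{d+1}/K_0^{d}$. They are distinct with probability $1-o(1)$. Hence
$$\frac{\mathbb E'z^{d+1}}{2K_0^{d}}\le\Pr(S_{k+s+d+1}\text{ contains a short dependency})+o(1).$$
The right side tends to zero by Lemma 1(a). Since $d$ and $K_0$ are constants, $\mathbb E'z\to0$. ∎

### E. Completion of the Proof

*Proof of Theorem 2.* Let $\mathcal C$ be the event that all labels at positions with $u_T(i_j)\ne0$ are finite and
$$\sum_{j:\,u_T(i_j)\ne0}u_T(i_j)\,\lambda_{i_j}(x)=0\quad\text{in the dual space }Y_Q^*.\tag{9}$$
Lemmas 9 and 10(a) give
$$\Pr{}'(x\text{ passes }T)\le\Pr{}'(\mathcal C)+2\varepsilon.$$

The set $D_Q$ is determined by $(\mathcal E,x)$, so Lemma 8 applies to it. By Lemmas 8 and 11, outside an event of $\Pr'$-probability at most $4\varepsilon+o(1)$, at least $\kappa$ positions have $i_j\in D_Q$ and $u_T(i_j)\ne0$. Condition on a value of $(\mathcal E,T,Q)$ with this property.

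The event $\mathcal C$ now depends only on the labels. Replace their joint law by the product of its marginals, at a cost of at most $\Delta$. Adjoin two new basis vectors to $Y_Q^*$. Whenever a label is infinite, let the corresponding $\lambda$ be one of these two vectors, chosen by an independent fair coin.

The summands in (9) are now independent, and $\mathcal C$ still implies that their sum is zero. At least $\kappa$ of them take no value with probability greater than $\max(1-\gamma,1/2)=1-\gamma$. By Lemma 6, the sum vanishes with probability at most $C_0/\sqrt{\gamma\kappa}\le\varepsilon$.

Using Lemma 10(b), we obtain $\Pr'(\mathcal C)\le6\varepsilon+o(1)$. Lemma 7 then gives $\eta c\le9\varepsilon+o(1)$, which contradicts $\varepsilon=\eta c/10$. ∎

## V. Specific Coded Computing Schemes

By Lemma 1(b), the first conclusion of Theorem 4 holds whenever there is a constant $K$ such that, over $\mathbb F_2$ and for every fixed $t\ge0$,
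$$\Pr(S_{k+t}\text{ does not span})\le K2^{-t}+o(1),\qquad \Pr(S_{k-t}\text{ is dependent})\le K2^{-t}+o(1).\tag{10}$$
Only union bounds are needed in the following examples.

### A. Codes with Near-Binomial Weight Distribution

**Corollary 12.** *Fix $K,\eta>0$. Consider binary $(n,k)$ codes with dual distance greater than $\eta k$ and at most $K2^{k-n}\binom nw$ words of each weight $0<w<n$. Every real form of every generator matrix satisfies $\Pr(\omega_{\mathbb R}=0)\to1$ and (2).*

*Proof.* A word of weight $w$ vanishes on $S_{k+t}$ with probability $\binom{n-k-t}{w}/\binom nw$, and the all-one word never does. Summing gives $\Pr(\omega_2>t)\le K2^{-t}$ for all $t$. Thus (3) holds, and Theorem 4 applies. ∎

### B. Toeplitz Codes

The next sign matrices are specified by $n+k-2$ bits and can be encoded by a convolution.

**Corollary 13.** *Let $\bar G$ consist of an all-one row above a uniformly random binary $(k-1)\times n$ Toeplitz matrix, conditioned on $\bar G$ having rank $k$. Then $2\bar G-1$ satisfies $\Pr(\omega_{\mathbb R}=0)\to1$ and (2), on average over the ensemble.*

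*Proof.* First omit the conditioning. The product of a uniform Toeplitz matrix with a fixed nonzero vector, on either side, is uniform, because its successive entries each involve a new bit. Union bounds give, for all $t$,
$$\Pr(S_{k+t}\text{ does not span})\le2^{-t},\qquad\Pr(S_{k-t}\text{ is dependent})\le2^{1-t}.$$
Taking $t=n-k$ in the first bound shows that the conditioning event has probability at least $1-2^{k-n}$. Conditioning therefore at most doubles these bounds, so (3) and (10) hold. ∎

### C. Small-Bias Columns and BCH Codes

A random vector $v\in\{0,1\}^k$ has *bias at most $\theta$* if $|\mathbb E(-1)^{\langle a,v\rangle}|\le\theta$ for every nonzero $a\in\mathbb F_2^k$. Komlós's theorem [3] is the case $\theta=0$ of the following result.

**Corollary 14.** *Let a $k\times k$ matrix have i.i.d. columns in $\{0,1\}^k$ of bias at most $\theta=o(1/k)$. Then it is nonsingular over $\mathbb R$ with probability tending to one. For every constant $a>0$, this can fail when $\theta=a/k$.*

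*Proof.* Draw $n=2k$ i.i.d. columns. A union bound over linear functionals shows that $k+t$ of them fail to span $\mathbb F_2^k$ with probability at most
$$2^k\Big(\frac{1+\theta}2\Big)^{k+t}=2^{-t}+o(1).$$
By Fourier inversion, a given set of $w\ge1$ columns sums to zero with probability at most $2^{-k}+\theta^w$. Hence $k-t$ columns are dependent with probability at most
$$2^{-t}+(1+\theta)^k-1=2^{-t}+o(1).$$
This proves (10), and so the first claim.

For the second, let each column be zero with probability $\theta=a/k$ and uniform otherwise. A zero column occurs with probability tending to $1-e^{-a}$. ∎

Duality turns the same estimates into a deterministic example.

**Corollary 15.** *Consider the primitive narrow-sense binary BCH codes of length $n=2^m-1$ and designed distance $2e+1$, where $e\ge1$ and $e^2m=o(\sqrt n)$. Every real form of every generator matrix satisfies $\Pr(\omega_{\mathbb R}=0)\to1$.*

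*Proof.* For $2e-1<2^{\lceil m/2\rceil}+1$, the redundancy is $r=em$. In the same range, the Carlitz–Uchiyama bound places every nonzero dual weight within $(e-1)2^{m/2}$ of $2^{m-1}$ [16, Ch. 9]. A uniform column of an $r\times n$ parity-check matrix $H$ therefore has bias $O(e/\sqrt n)=o(1/r)$.

Since $r^2=o(n)$, sampling $r+O(1)$ columns with or without replacement differs by $o(1)$ in total variation. The two estimates in the proof of Corollary 14 thus apply to $H$, with $r$ in place of $k$.

The set $S_{k+t}$ spans exactly when the complementary $r-t$ columns of $H$ are independent. The set $S_{k-t}$ is independent exactly when the complementary $r+t$ columns of $H$ span. This gives (10). ∎

These codes include the Hamming codes. They contain the all-one word, so they also have generator matrices that admit the sign form.

## VI. Conclusions

In the absence of short dependencies, a real code cannot keep a bounded positive overhead. A binary code with bounded overhead and no short dependencies therefore finishes at the MDS time, with high probability, when it is applied to real data. Both hypotheses can be checked over $\mathbb F_2$.

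We have given no rate of convergence and no bound on condition numbers. We also do not know whether $(D_\eta)$ in Corollary 3 can be replaced by the requirement that $k-O(1)$ random columns be independent. Finally, we have not verified the hypotheses for the constant-rate Reed–Muller codes of [1]. The gap to capacity $n^{-1/2+o(1)}$ proved in [17] does not by itself give bounded overhead.
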